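**• LETTER •**

Claude

*Autonomous unpublished manuscript*

# A sharp stability threshold for primal-dual multi-agent policy evaluation on time-varying directed networks

In multi-agent policy evaluation, a group of agents fits a value function while each agent communicates only with its neighbors. Chen et al. [1] solve the regularized saddle-point form of this problem by Laplacian averaging, simultaneous primal-dual steps and a running time average. They treat *parallel computing*, where the agents share their transition data, and *distributed exploring*, where each agent holds the transitions of its own region. For time-varying directed graphs, they state the rate $O(T^{\Delta-1})$ for the learning rate $\varepsilon/T^\Delta$ with $1/2<\Delta<1$, and the rate $O(t^{-1/2})$ for $\varepsilon/\sqrt t$.

The constants in these bounds contain the suprema of the iterates. How far the bounds can be improved therefore depends on how much the iteration can amplify an error. The usual strong-monotonicity argument controls this only for learning rates at most of the order of the regularization parameter $\rho$.

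Earlier analyses leave this question open. The study of Laplacian averaging in [2] assumes weight-balanced graphs and bounded iterates. Other methods project onto bounded sets [3, 4], or track gradients and tie the learning rate to the conditioning of the data [5, 6]. Time-varying digraphs are treated in [7] for agents with a common drift matrix, and [8] gives a lower bound for a different method, stochastic push-pull. Instance-independent learning rates for a single agent are studied in [9]. The closest result is the separation in [10]: for general saddle problems, the local complexity is quadratic in the condition number for simultaneous steps and linear for alternating steps. We show that the structure of policy evaluation removes the quadratic penalty, and determine how much network variation can bring it back.

Our answer depends on two numbers. One is a lower bound $\alpha$ on the weight that an agent gives to itself. The other is the relative fluctuation $\delta$ of each agent's influence over time. For bounded features, exact local gradients and small nonincreasing learning rates $\eta_t$, we prove two results.

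First, if $\delta^2<\alpha$, errors are amplified by at most a constant. Both this constant and the admissible learning rate are independent of $\rho$, the data, the number of agents and the mixing time.

Second, if $\delta^2>\alpha$, the worst-case amplification has exponent $\kappa\sum_t\eta_t^2$ to leading order, with an explicit $\kappa>0$. In this regime, neither the boundary $\Delta=1/2$ nor the order $T^{-1/2}$ of the objective error can be improved uniformly in $\rho$.

Our Lyapunov function combines time-varying consensus weights [11] with a cross term like the one used for alternating steps in [12]. Our example uses the known fact that reweighting states can destroy the definiteness of the temporal-difference matrix [13]. To our knowledge, the threshold, the value of $\kappa$ and the networks that approach it are new.

***Problem description.*** Fix a discount factor $\gamma\in(0,1)$. Each agent $i\in\{1,\dots,N\}$ has a distribution of transitions with reward $R$ and with current and next features $\phi,\phi'\in\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm and assume $|\phi|,|\phi'|\le1$. Set
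$$A_i=\mathbb E_i[\phi(\phi-\gamma\phi')^\top],\qquad C_i=\mathbb E_i[\phi\phi^\top],\qquad b_i=\mathbb E_i[R\phi].$$
For $0\le\rho\le1$, the regularized mean squared projected Bellman error (MSPBE) has the saddle-point form
$$\min_\theta\max_\omega\ \frac1N\sum_{i=1}^N\Big[\omega^\top(A_i\theta-b_i)-\frac12\omega^\top C_i\omega+\frac\rho2|\theta|^2\Big].\tag{1}$$

Let $L_t$ be the graph Laplacian at time $t$ and $\sigma$ the consensus stepsize. We assume that $W_t=I-\sigma L_t$ is row-stochastic with diagonal entries at least $\alpha\in(0,1)$. If the in-degrees are at most $d_{\max}<1/\sigma$, one can take $\alpha=1-\sigma d_{\max}$.

An absolute probability sequence [11] consists of probability vectors with $\pi_t^\top=\pi_{t+1}^\top W_t$. We call $\pi_{i,t}$ the *influence* of agent $i$ at time $t$. The network has *fluctuation at most* $\delta\in[0,1)$ if there are such a sequence and numbers $p_i>0$ with
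$$(1-\delta)p_i\le\pi_{i,t}\le(1+\delta)p_i\qquad\text{for all }i,t.$$
The $p_i$ may be very unequal, since only variation in time is restricted. Weight-balanced sequences and fixed strongly connected digraphs have $\delta=0$. Every uniformly jointly strongly connected sequence whose positive weights are bounded below has some $\delta<1$.

Let $\mathcal C(\alpha,\delta)$ denote all instances of this kind, with $N$ and $d$ arbitrary.

***Distributed policy evaluation algorithm.*** With the factor $1/N$ absorbed into the learning rate, the algorithm of [1] is
$$\begin{aligned}\theta_{i,t+1}&=\sum_j[W_t]_{ij}\theta_{j,t}-\eta_t(A_i^\top\omega_{i,t}+\rho\theta_{i,t}),\\ \omega_{i,t+1}&=\sum_j[W_t]_{ij}\omega_{j,t}+\eta_t(A_i\theta_{i,t}-b_i-C_i\omega_{i,t}),\end{aligned}\tag{2}$$
with output $\theta^{\rm a}_{i,T}=\frac1T\sum_{t<T}\theta_{i,t}$. Learning rates are nonnegative and nonincreasing throughout.

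The difference of any two runs obeys (2) with $b_i=0$, so we take zero rewards from now on. The origin is then a saddle point shared by all agents. This isolates error amplification from the bias caused by unequal rewards, which we do not study. Write $x_i=(\theta_i,\omega_i)$ and
$$\|x\|^2=\sum_ip_i|x_i|^2,\qquad \mathcal E_T=\sum_ip_i\big(|A_i\theta^{\rm a}_{i,T}|^2+\rho|\theta^{\rm a}_{i,T}|^2\big).$$

***Main results.*** Put $m=\min\{\rho,\min_i\lambda_{\min}(C_i)\}$, which may be zero, and
$$\kappa=\frac{\gamma^2\max\{\delta^2-\alpha,0\}}{2\alpha(1-\alpha)}.\tag{3}$$
We begin with the upper bounds. The proofs are in Appendix A.

**Theorem 1.** For every $\zeta\in(0,1)$ there are $\bar\eta,K>0$, depending only on $\alpha,\delta,\zeta$, such that the following hold for every instance in $\mathcal C(\alpha,\delta)$, every $\rho\in[0,1]$ and all nonincreasing $\eta_t\le\bar\eta$.

(a) If $\delta^2<\alpha$, then
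$$\|x_t\|\le K\exp\Big(-(1-\zeta)m\sum_{s<t}\eta_s\Big)\|x_0\|.$$
For a constant learning rate $\eta>0$, we also have $\mathcal E_T\le K\|x_0\|^2/(\eta^2T)$.

(b) If $\delta^2\ge\alpha$, then
$$\|x_t\|\le K\exp\Big(\sum_{s<t}\big[(\kappa+\zeta)\eta_s^2-(1-\zeta)m\eta_s\big]\Big)\|x_0\|.$$

The next theorem shows that both the threshold and the coefficient $\kappa$ are exact.

**Theorem 2.** Let $\delta^2>\alpha$ and $0<\zeta<\kappa$. There are an instance in $\mathcal C(\alpha,\delta)$ and a number $\bar\eta>0$ with the following properties.

(a) The network is periodic and strongly connected at every step, $d=3$, and every $C_i$ is positive definite.

(b) The data are on-policy. The agents hold the stationary transitions from $N$ regions of equal mass that partition a finite irreducible aperiodic Markov chain.

(c) Start from $\theta_{i,0}=e_1$ and $\omega_{i,0}=0$. For all $\rho\in[0,\bar\eta]$, all nonincreasing $\eta_t\le\bar\eta$ and all $i,t$,
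$$e_1^\top\theta_{i,t}\ge\frac12\exp\Big(\sum_{s<t}\big[(\kappa-\zeta)\eta_s^2-\rho\eta_s\big]\Big).\tag{4}$$

The instance does not depend on $\rho$, the learning rates or the horizon. The error in (4) keeps its sign, so time averaging cannot cancel it.

**Corollary 1.** Let $\delta^2>\alpha$.

(a) Let $\eta_t=\varepsilon/T^\Delta$. Let $\Gamma_T$ be the supremum of $\|x_T\|/\|x_0\|$ over $\mathcal C(\alpha,\delta)$, $\rho\in(0,1]$ and $x_0\ne0$. As $T\to\infty$, $\Gamma_T$ stays bounded if $\Delta\ge1/2$, whereas
$$\log\Gamma_T=(\kappa+o(1))\,\varepsilon^2T^{1-2\Delta}\qquad\text{if }0<\Delta<1/2.$$

(b) Let $\eta_t=\varepsilon/\sqrt{t+t_0}$ with $t_0$ large enough. On the instance of Theorem 2, $\sup_t|\theta_{i,t}|\ge c\rho^{-2(\kappa-\zeta)\varepsilon^2}$ for all small $\rho>0$, where $c>0$ is independent of $\rho$.

(c) On that instance, all $\rho$ and learning rates allowed in Theorem 2 give
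$$|\theta_{i,t}|\ge\frac12\exp\Big(-\frac{\rho^2t}{4(\kappa-\zeta)}\Big).$$
Conversely, on every instance with all $C_i\succeq\rho I$, the choice $\eta=\rho/(2\kappa)$ gives $\|x_t\|\le Ke^{-(1-\zeta)\rho^2t/(4\kappa)}\|x_0\|$ once $\rho$ is small enough.

(d) For every $M>0$ there are an instance, an initial point and $c>0$ with the following property. For all large $T$, $\rho=T^{-1/2}$ and all nonincreasing $\eta_t\le M$, both $\mathcal E_T$ and the excess regularized MSPBE of each $\theta^{\rm a}_{i,T}$ are at least $c/\sqrt T$.

Thus, when $C_i\succeq\rho I$, reducing an error by a constant factor takes $O(1/\rho)$ steps below the threshold and order $1/\rho^2$ steps in the worst case above it. Parts (a) and (b) do not contradict the inequalities of [1]. They show how large the suprema inside those inequalities can be.

The obstruction needs both unequal matrices $A_i$ and simultaneous updates.

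**Theorem 3.** Suppose that all $A_i$ are equal, or that $\omega_{i,t}$ is replaced by $\omega_{i,t+1}$ in the first line of (2). There are $\bar\eta,K>0$, depending only on $\alpha$, such that for all row-stochastic $W_t$ with diagonal entries at least $\alpha$ and all nonincreasing $\eta_t\le\bar\eta$,
$$\max_i|x_{i,t}|\le K\exp\Big(-\frac m2\sum_{s<t}\eta_s\Big)\max_i|x_{i,0}|.$$

Updating the dual variable first therefore removes the instability without extra communication. We leave open whether (2) has uniformly bounded amplification exactly at $\delta^2=\alpha$, and we make no claim about nonmonotone learning rates.

***Example studies: case 1 parallel computing.*** The ceiling $\bar\eta$ must depend on $\alpha$. Take $d=1$, $\phi=\pm1$ and $\phi'=-\phi$, on a directed cycle with self-weight $\alpha$. At $\rho=0$, the eigenvalues of (2) are
$$\alpha-\eta\lambda+(1-\alpha)e^{2\pi\mathrm ij/N},\qquad \operatorname{Re}\lambda=\tfrac12,\quad|\lambda|=1+\gamma.$$
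If $\eta>\alpha/(1+\gamma)^2$, then $|\alpha-\eta\lambda|>\alpha$. The iteration is then unstable for large $N$ and small $\rho$.

***Example studies: case 2 distributed exploring.*** Two agents with equal average influence already show the instability, although not with the optimal constant. Let them hold the single scalar samples $(\phi,\phi')=(\gamma/2,0)$ and $(\gamma/2,1)$, so that $A_1=-A_2=C_1=C_2=\gamma^2/4$. Agent 2 listens to agent 1 with weight $\sigma$ for $n$ steps. They then exchange roles for $n$ steps, and the pattern repeats. Here $\alpha=1-\sigma$ and $\delta=(1-\alpha^n)/(1+\alpha^n)$.

In the notation of Lemma 2 in Appendix A, for $0\le t\le n$,
$$\pi_{2,t}=\frac{\alpha^{n-t}}{1+\alpha^n},\qquad \Omega_{1,t},\ \Omega_{2,t}=\frac{\gamma^2}4\Big(t-\frac n2\pm\frac1\sigma\Big).$$
The second half-period is symmetric, and summing the geometric series gives the growth coefficient
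$$-F=\frac{\gamma^4}{16}\Big(\frac12-\frac{2\delta}{n\sigma^2}\Big).$$
For $\sigma=1/2$ and $n=32$, the iterates and their averages therefore diverge from $(\theta,\omega)=(1,0)$ for every sufficiently small constant $\eta>0$ and every $\rho\le\gamma^4\eta/64$.

**Supporting information** Appendix A follows the references.

**References**

1. Chen G, Pu C L, Zhou Y Y, et al. Multi-agent robust policy evaluation for reinforcement learning via primal-dual online time-averaging. Sci China Inf Sci, 2025, 68: 229203
2. Mateos-Núñez D, Cortés J. Distributed saddle-point subgradient algorithms with Laplacian averaging. IEEE Trans Automat Contr, 2017, 62: 2720–2735
3. Lee D, Hu J. Primal-dual distributed temporal difference learning. arXiv:1805.07918
4. Ding D, Wei X, Yang Z, et al. Fast multi-agent temporal-difference learning via homotopy stochastic primal-dual optimization. arXiv:1908.02805
5. Wai H T, Yang Z, Wang Z, et al. Multi-agent reinforcement learning via double averaging primal-dual optimization. In: Proceedings of NeurIPS, 2018
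6. Sha X, Zhang J, You K, et al. Fully asynchronous policy evaluation in distributed reinforcement learning over networks. Automatica, 2022, 136: 110092
7. Lin Y, Gupta V, Liu J. Finite-time error bounds for distributed linear stochastic approximation. arXiv:2111.12665
8. Wang F, He Y, Alghunaim S, et al. On the limits of stochastic push-pull over time-varying digraphs. arXiv:2610.32422
9. Lakshminarayanan C, Szepesvári C. Linear stochastic approximation: how far does constant step-size and iterate averaging go? In: Proceedings of AISTATS, 2018
10. Zhang G, Wang Y, Lessard L, et al. Near-optimal local convergence of alternating gradient descent-ascent for minimax optimization. In: Proceedings of AISTATS, 2022
11. Touri B, Nedić A. Product of random stochastic matrices. IEEE Trans Automat Contr, 2014, 59: 437–448
12. Bailey J P, Gidel G, Piliouras G. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. In: Proceedings of COLT, 2020
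13. Tsitsiklis J N, Van Roy B. An analysis of temporal-difference learning with function approximation. IEEE Trans Automat Contr, 1997, 42: 674–690
14. Kato T. Perturbation Theory for Linear Operators. Berlin: Springer, 1995

## Appendix A

### A.1 One step of one agent

Fix an agent and a time, and drop their indices. Since the features have norm at most one, $\|A\|\le2$ and
$$|A^\top\omega|^2\le4\omega^\top C\omega,\qquad|C\omega|^2\le\omega^\top C\omega,\qquad|A\theta|^2\le2\theta^\top A\theta+\gamma^2|\theta|^2.\tag{A1}$$
For the last inequality, put $a=\phi^\top\theta$ and $b=\gamma\phi'^\top\theta$. Then $|A\theta|^2\le\mathbb E(a-b)^2$, and $(a-b)^2=2a(a-b)+b^2-a^2$.

Let $x^+$ be the agent's next state and $\bar x=(\bar\theta,\bar\omega)=\sum_jW_{ij}x_j$. Define
$$u=(u_\theta,u_\omega)=x-\bar x,\qquad q=\eta A\theta,\qquad h^2=\eta(\rho|\theta|^2+\omega^\top C\omega),$$
and $Z=|u|^2+|q|^2+h^2$.

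**Lemma 1.** For $\eta\le1$, the following hold with absolute implied constants:
$$|x^+|^2-|\bar x|^2=-2h^2+|q|^2-2q^\top u_\omega+O(\sqrt\eta Z),\tag{A2}$$
$$\eta(\omega^{+\top}A\theta^+-\omega^\top A\theta)=|q|^2-q^\top u_\omega+O(\sqrt\eta Z),\tag{A3}$$
$$\eta(\theta^{+\top}\omega^+-\bar\theta^\top\bar\omega)=\eta^2\theta^\top A\theta+O\big(\sqrt\eta(Z+\eta^2|x|^2)\big),\tag{A4}$$
$$\eta|x|^2=\eta(1+O(\sqrt\eta))|x^+|^2+O(\sqrt\eta Z).\tag{A5}$$
Moreover, every positive semidefinite quadratic form $Q$ satisfies
$$\sum_jW_{ij}Q(x_j)\ge Q(\bar x)+\frac\alpha{1-\alpha}Q(u).\tag{A6}$$

*Proof.* Write $g=x^+-\bar x=(0,q)+g'$, where $g'=-\eta(\rho\theta+A^\top\omega,C\omega)$. By (A1), $|g'|\le3\sqrt\eta h$. Also $x^\top g=-h^2$. Expanding $|\bar x+g|^2$ with $\bar x=x-u$ gives (A2).

For any increment $y=(y_\theta,y_\omega)$ with $|y|^2=O(Z)$, the bound $\eta|A^\top\omega|\le2\sqrt\eta h$ gives
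$$\eta\big[(\omega+y_\omega)^\top A(\theta+y_\theta)-\omega^\top A\theta\big]=q^\top y_\omega+O(\sqrt\eta Z).\tag{A7}$$
Taking $y=g-u$ proves (A3).

Next, $\theta^{+\top}\omega^+-\bar\theta^\top\bar\omega=\theta^\top q+O(|x||g'|+Z)$. Multiplying by $\eta$ and using $2\eta|x|h\le\eta^2|x|^2+h^2$ gives (A4). Equation (A5) follows from $|x^+-x|^2=O(Z)$ and Young's inequality.

Finally, write $\bar x=\alpha x+(1-\alpha)z$, where $z$ is the convex combination formed by the remaining weights. By convexity, the left side of (A6) is at least
$$\alpha Q(x)+(1-\alpha)Q(z)=Q(\bar x)+\alpha(1-\alpha)Q(x-z).$$
Since $u=(1-\alpha)(x-z)$, this is (A6). ∎

### A.2 Proof of Theorem 1

Constants in this proof depend only on $\alpha,\delta,\zeta$. Set
$$k=\frac{1-\delta^2}{1-\alpha},\qquad l=\frac{\delta^2-\alpha}{\alpha(1-\alpha)},\qquad l_+=\max\{l,0\}.$$
Then $k+\alpha l=1$ and $2\kappa=\gamma^2l_+$. Define
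$$Q(x_i)=|x_i|^2-2l_+\eta\,\theta_i^\top\omega_i,\qquad V_t^\eta(x)=\sum_i\big[\pi_{i,t}Q(x_i)-2k\eta p_i\,\omega_i^\top A_i\theta_i\big].$$
For small $\eta$, the form $Q$ is positive definite and
$$V_t^\eta(x)=(1+O(\eta))\sum_i\pi_{i,t}|x_i|^2.\tag{A8}$$

Take $\eta=\eta_t$. For each agent put $w=\pi_{i,t+1}/p_i$, so that $|w-1|\le\delta$. The identity $\pi_t^\top=\pi_{t+1}^\top W_t$ and Lemma 1 give $V_{t+1}^\eta(x_{t+1})-V_t^\eta(x_t)\le\sum_ip_iD_i$. With the agent index dropped,
$$D=-2wh^2+\Psi-2l_+w\eta^2\theta^\top A\theta+O\big(\sqrt\eta(Z+l_+\eta^2|x|^2)\big),$$
$$\Psi=-\frac{\alpha w}{1-\alpha}|u|^2+2(k-w)q^\top u_\omega+(w-2k)|q|^2.$$

Complete the square around $u^*=\big(0,\frac{(1-\alpha)(k-w)}{\alpha w}q\big)$. The remaining coefficient of $|q|^2$ is
$$\frac{(1-\alpha)k^2-2kw+w^2}{\alpha w}=lw+\frac{k\,[(w-1)^2-\delta^2]}{\alpha w}\le lw.$$
Hence
$$\Psi\le-\frac{\alpha w}{1-\alpha}|u-u^*|^2+lw|q|^2.\tag{A9}$$
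Note also that $Z=O(|u-u^*|^2+|q|^2+h^2)$.

If $l<0$, then (A9) bounds the explicit terms of $D$ by
$$-(2-\zeta/2)wh^2-cZ$$
for some $c>0$. If $l\ge0$, then (A1) gives $l(|q|^2-2\eta^2\theta^\top A\theta)\le2\kappa\eta^2|x|^2$. After adding the nonnegative quantity $\frac\zeta8w(4\eta^2|x|^2-|q|^2)$, we can bound the explicit terms by
$$-(2-\zeta/2)wh^2-cZ+(2\kappa+\zeta/2)w\eta^2|x|^2.$$

Now use $h^2\ge m\eta|x|^2$ and (A5). For small $\bar\eta$, all errors of size $O(\sqrt\eta Z)$ are absorbed by $cZ/2$, and
$$D\le2Bw|x^+|^2-\frac c2Z,\qquad B=\begin{cases}-(1-\zeta/2)m\eta,&l<0,\\(\kappa+\zeta/2)\eta^2-(1-\zeta/2)m\eta,&l\ge0.\end{cases}\tag{A10}$$
Summing over the agents and using (A8) gives
$$V_{t+1}^\eta(x_{t+1})\le\exp\big(2B+O(\eta|B|)\big)V_t^\eta(x_t).$$

Replacing $\eta_t$ by $\eta_{t+1}$ in $V$ costs a factor $1+O(\eta_t-\eta_{t+1})$. The product of these factors is bounded because the learning rates are monotone. This proves both exponential bounds.

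If $l<0$ and $\eta$ is constant, summing (A10) over time gives
$$\sum_{t<T}\sum_ip_i\big(\eta\rho|\theta_{i,t}|^2+\eta^2|A_i\theta_{i,t}|^2\big)\le K\|x_0\|^2.$$
The bound on $\mathcal E_T$ follows by convexity. ∎

### A.3 Growth on a periodic network

Let $W_t$ have period $P$. Assume that $W_{P-1}\cdots W_0$ has the simple eigenvalue 1 and all other eigenvalues in the open unit disc. The periodic influence sequence is then unique. Write
$$\langle y\rangle=\frac1P\sum_{t=0}^{P-1}\sum_i\pi_{i,t+1}y_{i,t}.$$

Put $f_i=A_ie_1$. If $\langle f\rangle=0$, then
$$\Omega_{i,t+1}=\sum_j[W_t]_{ij}\Omega_{j,t}+f_i\tag{A11}$$
has a periodic solution, because the forcing accumulated over a period is annihilated by $\pi_0^\top$. The solution is unique up to a common additive vector. Therefore
$$F=\langle f^\top\Omega\rangle$$
is well defined. It depends continuously on the network and on $f$ as long as these assumptions hold.

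**Lemma 2.** Suppose in addition that $\langle C\rangle\succ0$ and $\ker\langle A\rangle=\operatorname{span}(e_1)$. Start all agents at $x^\circ=(e_1,0)$. If $\eta_t$ is nonincreasing and $\eta_0+\rho$ is small enough, then
$$x_{i,t}=\exp\Big(-\sum_{s<t}\big[\rho\eta_s+(F+O(\eta_0+\rho))\eta_s^2\big]\Big)\big(x^\circ+O(\eta_0+\rho)\big).$$
The implied constants depend only on the network and the data.

*Proof.* We use the following standard fact [14, Chapter II]. Suppose that a matrix depends analytically on parameters and, at a base point, splits into two blocks with disjoint spectra. Then an analytic similarity, equal to the identity at that point, keeps it block diagonal nearby. One may take $EE_0+(I-E)(I-E_0)$, where $E$ is the Riesz projection and $E_0$ is its value at the base point.

*Step 1: the dominant multiplier.* Let
$$G_i=\begin{pmatrix}\rho I&A_i^\top\\-A_i&C_i\end{pmatrix},$$
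and let $\Phi(\eta,\rho)$ be the matrix of one period of (2) at the constant learning rate $\eta$. At $\eta=0$, it is the identity on the consensus subspace and has spectral radius below one on the invariant complement. Apply the fact above. Differentiating the product at $\eta=0$ shows that the consensus block is $I-P\eta H(\eta,\rho)$, with $H$ analytic and $H(0,\rho)=\langle G\rangle$.

The vector $x^\circ$ is both a left and a right eigenvector of $\langle G\rangle$, with eigenvalue $\rho$. At $\rho=0$, every eigenvalue $\lambda$ on $(x^\circ)^\perp$ has positive real part. Indeed, an eigenvector satisfies $\operatorname{Re}\lambda\,|x|^2=\omega^*\langle C\rangle\omega$. If this vanishes, then $\omega=0$ and hence $\langle A\rangle\theta=0$, so $x$ is a multiple of $x^\circ$.

Apply the fact again, now to $H$. This isolates a real analytic eigenvalue $\lambda(\eta,\rho)$ of $H$ with $\lambda(0,\rho)=\rho$. Put $\mu=1-P\eta\lambda$. In suitable fixed norms, the other two blocks of $\Phi$ have norm at most $1-c\eta\le\mu$ near $(0,0)$. Consequently,
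$$S^{-1}\Phi S=\mu U,\qquad U\mathbf x^\circ=\mathbf x^\circ,\qquad\|U\|\le1$$
in a fixed norm. Here $\mathbf x^\circ=\mathbf1\otimes x^\circ$, and $S(\eta,\rho)$ is analytic with $S(0,0)=I$.

*Step 2: its expansion.* Set $\rho=0$ and run one period from the eigenvector $S(\eta,0)\mathbf x^\circ$. Along this run, $\theta_{i,t}=e_1+O(\eta)$ and $\omega_{i,t}=\eta\Omega_{i,t}+O(\eta^2)$. The terms of order $\eta$ in (2) show that $\Omega$ is a periodic solution of (A11).

The quantity $\Theta_t=\sum_i\pi_{i,t}e_1^\top\theta_{i,t}$ obeys
$$\Theta_{t+1}-\Theta_t=-\eta\sum_i\pi_{i,t+1}f_i^\top\omega_{i,t}.$$
Summing over the period gives $\mu-1=-PF\eta^2+O(\eta^3)$. Thus $\partial_\eta\lambda(0,0)=F$, and
$$\log\mu(\eta,\rho)=-P\big[\rho\eta+(F+O(\eta+\rho))\eta^2\big].\tag{A12}$$

*Step 3: varying learning rates.* Let $S_j,\mu_j,U_j$ be the values at $(\eta_{jP},\rho)$, and put $y_j=S_j^{-1}x_{jP}/\prod_{r<j}\mu_r$. By monotonicity,
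$$y_{j+1}=(U_j+R_j)y_j,\qquad\|R_j\|=O(\eta_{jP}-\eta_{(j+1)P}).$$
Hence $\sum_j\|R_j\|=O(\eta_0)$, and the $y_j$ are bounded. Since $U_j$ fixes $\mathbf x^\circ$,
$$\|y_{j+1}-\mathbf x^\circ\|\le\|y_j-\mathbf x^\circ\|+\|R_j\|\,\|y_j\|.$$
It follows that $y_j=\mathbf x^\circ+O(\eta_0+\rho)$ for all $j$.

An incomplete period adds a relative error $O(\eta_0+\rho)$. Replacing the sum of (A12) over periods by the sum over steps changes the exponent by $O(\eta_0)$, again by monotonicity. ∎

### A.4 Proof of Theorem 2

Increase $\alpha$ and decrease $\delta$ slightly, so that both are rational, $\delta^2>\alpha$ still holds, and $\kappa$ changes by less than $\zeta/4$. We keep the same symbols. By Lemma 2, it is enough to construct an instance that satisfies its hypotheses and has $F$ arbitrarily close to $-\kappa$.

The network consists of two rings that take turns being the more influential. The dual variables of a ring move along their own gradients while its influence is high, and are pulled back while it is low.

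*Step 1: the two rings.* Let $P$ be even. For $a\in\{1,2\}$, define $P$-periodic sequences by
$$v_{1,t}=-v_{2,t}=\begin{cases}\delta/\alpha,&0\le t<P/2,\\-\delta/\alpha,&P/2\le t<P,\end{cases}$$
$$\xi_{a,t}=\sum_{s<t}v_{a,s},\qquad v'_{a,t}=\frac{1-\alpha v_{a,t}}{1-\alpha},\qquad\beta_{a,t}=\frac{1+\alpha v_{a,t}}2.$$
Then $\alpha v+(1-\alpha)v'=1$ and $\beta_{1,t}+\beta_{2,t}=1$. Let $D$ be a common denominator of all the $v$ and $v'$. Take a large prime $n$ and put $\psi=2\pi D/n$.

The agents are the pairs $(a,j)$ with $j\in\mathbb Z_n$. At time $t$, agent $(a,j)$ gives weight $\alpha$ to itself. For each $b\in\{1,2\}$, it gives weight $(1-\alpha)\beta_{b,t}$ to agent
$$\big(b,\ j+D(\xi_{a,t+1}-v'_{a,t}-\xi_{b,t})\big).$$
Weights are added when recipients coincide.

When $v_{a,t}<0$, the shift within ring $a$ is a nonzero integer, so it generates $\mathbb Z_n$ for large $n$. The period product is therefore irreducible with positive diagonal, and hence primitive.

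Agent $(a,j)$ has influence $\Pi_{a,t}/n$, where $\Pi_{a,t}=\alpha\Pi_{a,t+1}+(1-\alpha)\beta_{a,t}$. Thus
$$\Pi_{a,t}=(1-\alpha)\sum_{s\ge0}\alpha^s\beta_{a,t+s}\in\Big[\frac{1-\delta}2,\frac{1+\delta}2\Big],$$
so the fluctuation is at most $\delta$. Since $\beta$ changes only twice per period, the time average of $|\Pi_{a,t+1}-\beta_{a,t}|$ is $O(1/P)$. Consequently,
$$\langle v^2\rangle=\delta^2/\alpha^2,\qquad\langle v\rangle=\delta^2/\alpha+O(1/P).\tag{A13}$$

*Step 2: the coefficient $F$ on the rings.* Identify $e_1^\perp\subset\mathbb R^3$ with $\mathbb C$, and let $\mathbf n_j=e^{2\pi\mathrm ij/n}$. We compute the value $F_0$ of $F$ for the forcing $f_{(a,j)}=\mathbf n_j$. In this step $P$ is fixed and $\psi\to0$.

Seek a periodic solution of (A11) of the form
$$\Omega_{(a,j),t}=\mathbf n_j\,e^{\mathrm i\psi\xi_{a,t}}\Big(\frac1{\mathrm i\psi}+r_{a,t}\Big).$$
With $M=\alpha v^2+(1-\alpha)v'^2$, we have
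$$\alpha e^{-\mathrm i\psi v}+(1-\alpha)e^{-\mathrm i\psi v'}=1-\mathrm i\psi-\tfrac12\psi^2M+O(\psi^3).$$
Substitution therefore turns (A11) into
$$\begin{aligned}r_{a,t+1}={}&\alpha e^{-\mathrm i\psi v_{a,t}}r_{a,t}+(1-\alpha)e^{-\mathrm i\psi v'_{a,t}}\sum_b\beta_{b,t}r_{b,t}\\&+\mathrm i\psi\big(\tfrac12M_{a,t}-\xi_{a,t+1}\big)+O(\psi^2),\end{aligned}\tag{A14}$$
where the second line does not depend on $r$.

For a periodic solution, put $R=\max|r_{a,t}|$. Subtracting the equations for the two rings gives
$$r_{1,t+1}-r_{2,t+1}=\alpha(r_{1,t}-r_{2,t})+O(\psi(R+1)).$$
So these differences are $O(\psi(R+1))$. By (A14), the same is true of the increments in time. Hence all $r_{a,t}$ equal a common value $r_*$ up to $O(\psi(R+1))$.

Now average (A14) with the weights $\Pi_{a,t+1}/P$. The terms of order zero in $\psi$ telescope, and we obtain
$$r_*=\big\langle\tfrac12M_{a,t}-\xi_{a,t+1}\big\rangle+O(\psi(R+1)).$$
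In particular $R=O(1)$. Without the forcing term, the same argument gives $R=O(\psi R)$, so $R=0$ for small $\psi$. The periodic linear system is thus nonsingular, and the solution exists.

The real inner product of $\mathbf n_j$ with $\Omega_{(a,j),t}$ is $\xi_{a,t}+\operatorname{Re}r_*+O(\psi)$. Therefore
$$F_0=\big\langle\tfrac12M-v\big\rangle+O(\psi)=\frac{\langle\alpha v^2-2v+1\rangle}{2(1-\alpha)}+O(\psi).$$
By (A13), choosing first $P$ and then $n$ large makes $F_0$ arbitrarily close to
$$-\frac{\delta^2-\alpha}{2\alpha(1-\alpha)}=-\frac{\kappa}{\gamma^2}.$$
Fix such $P$ and $n$.

*Step 3: the full network.* Give each ring agent a twin, so that $N=4n$. A twin gives weight $\alpha$ to itself and $1-\alpha$ to its partner, and no other agent listens to it. The period product still satisfies the spectral assumption of A.3.

For small $\tau\ge0$, replace $W_t$ by
$$(1-\tau)W_t+\tau\Big(\alpha I+\frac{1-\alpha}N\mathbf1\mathbf1^\top\Big).$$
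For $\tau>0$ every graph is strongly connected, and the self-weights remain at least $\alpha$. Each twin has the constant influence $\tau/N$. The influences of the ring agents are independent of $j$ and continuous in $\tau$. Since we decreased $\delta$ at the start, the fluctuation is within the original bound for small $\tau>0$.

*Step 4: on-policy data.* Assign to ring agent $(a,j)$ the four pairs
$$(\mathbf n_j,-e_1),\qquad(\tfrac\gamma2e_1,e_1),\qquad(e_2,e_2),\qquad(e_3,e_3),$$
with probabilities $1-3\nu,\nu,\nu,\nu$. Assign the reversed pairs, with the same probabilities, to its twin.

A state consists of an agent, one of its pairs and a sign. Its feature is the first entry of the pair times the sign. Its mass is the probability of the pair divided by $2N$. With probability $1-\tau$, the chain moves to the partner's state with the reversed pair and the same sign. Otherwise it is redrawn according to these masses.

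The masses are stationary, and the states of each agent have total mass $1/N$. For $\tau>0$ and $0<\nu<1/3$, the chain is irreducible and aperiodic. The mean feature is zero, so $A_i$ is computed from the listed pairs with $\gamma_\tau=(1-\tau)\gamma$ in place of $\gamma$. This gives
$$A_ie_1=\begin{cases}(1-3\nu)\gamma_\tau\mathbf n_j-\frac14\nu\gamma^2(1-2\tau)e_1&\text{for a ring agent},\\[2pt]\big(1-2\nu-\frac12\nu\gamma\gamma_\tau\big)e_1&\text{for a twin}.\end{cases}$$

The vectors $\mathbf n_j$ sum to zero, and the twins have total influence $\tau/2$. Thus $\langle A\rangle e_1=0$ exactly when
$$\Big(1-\frac\tau2\Big)\frac{\nu\gamma^2(1-2\tau)}4=\frac\tau2\Big(1-2\nu-\frac{\nu\gamma\gamma_\tau}2\Big).$$
This linear equation has a continuous solution $\nu(\tau)$ with $\nu(0)=0$ and $\nu(\tau)>0$ for small $\tau>0$. We use this value.

Then $C_i\succeq\frac14\nu\gamma^2I$ for every agent. For $\theta\perp e_1$, we also have $\theta^\top A_i\theta\ge\nu(1-\gamma_\tau)|\theta|^2$. Hence $\ker\langle A\rangle=\operatorname{span}(e_1)$, and Lemma 2 applies for small $\tau>0$.

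At $\tau=0$, the twins have no influence and the ring agents have $f=\gamma\mathbf n_j$. By continuity, $F\to\gamma^2F_0$ as $\tau\to0$. Choosing $\tau$ and then $\bar\eta$ small proves (4). ∎

### A.5 Proof of Corollary 1

(a) Here $\sum_{t<T}\eta_t^2=\varepsilon^2T^{1-2\Delta}$, and the learning rate tends to zero with $T$. Theorem 1(b) gives the upper bounds. The lower bound follows from (4) as $\rho\to0$. The tolerance $\zeta$ is arbitrary.

(b) At $t=\lceil\rho^{-2}\rceil$, we have $\sum_{s<t}\eta_s^2=2\varepsilon^2\log(1/\rho)+O(1)$ and $\rho\sum_{s<t}\eta_s=O(1)$. Apply (4).

(c) The lower bound follows from (4) and
$$(\kappa-\zeta)\eta^2-\rho\eta\ge-\frac{\rho^2}{4(\kappa-\zeta)}.$$
For the converse, apply Theorem 1(b) with $m=\rho$, $\eta=\rho/(2\kappa)$ and a sufficiently small tolerance.

(d) Take the instance of Theorem 2 with $\zeta=\kappa/2$. Multiply all features by $s\in(0,1]$, where $s^2M\le\bar\eta$. The resulting iteration equals the original one with parameters $s^2\eta_t$ and $\rho/s^2$. For large $T$ and $\rho=T^{-1/2}$, (4) gives
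$$e_1^\top\theta_{i,t}\ge\tfrac12\exp\big(-1/(2\kappa s^4)\big)\qquad\text{for all }t\le T.$$
The same bound holds for $e_1^\top\theta^{\rm a}_{i,T}$. The minimum of the regularized MSPBE is zero, so the regularization term alone gives both claims. ∎

### A.6 Proof of Theorem 3

Suppose first that all $A_i$ equal $A$. Use the common form $Q(x)=|x|^2-\frac{2\eta}\alpha\omega^\top A\theta$, which is positive definite for small $\eta$. Applying (A7) to $y=g-u$ and to $y=-u$ gives
$$\eta(\omega^{+\top}A\theta^+-\bar\omega^\top A\bar\theta)=|q|^2+O(\sqrt\eta Z).$$
Together with (A2) and (A6), this yields
$$Q(x^+)-\sum_jW_{ij}Q(x_j)\le-2h^2-\frac\alpha{1-\alpha}|u|^2-2q^\top u_\omega+\Big(1-\frac2\alpha\Big)|q|^2+O(\sqrt\eta Z).$$
The quadratic form in $(u,q)$ is negative definite, since it is strictly concave in $u$ with maximum $-|q|^2/\alpha$.

Suppose next that the dual variable is updated first, and use $Q(x)=|x|^2$. The modification adds $-\eta A^\top(\omega^+-\omega)$ to $\theta^+$. It therefore adds $-2q^\top(q-u_\omega)+O(\sqrt\eta Z)$ to (A2), and (A5) remains valid. Hence
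$$Q(x^+)-\sum_jW_{ij}Q(x_j)\le-2h^2-\frac\alpha{1-\alpha}|u|^2-|q|^2+O(\sqrt\eta Z).$$

In both cases, $h^2\ge m\eta|x|^2$ and (A5) show that the right side is at most $-\frac32m\eta|x^+|^2$ for small $\eta$. Since $Q(x)=(1+O(\eta))|x|^2$, we obtain
$$\max_iQ(x_{i,t+1})\le e^{-m\eta_t}\max_iQ(x_{i,t}).$$
As in A.2, the changes of $Q$ with $\eta_t$ cost only a bounded factor in total. ∎
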